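\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The deterministic oracle complexity of entropic mean-field\\ min-max games at high accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher-Rao gradient flow solves entropy-regularized convex-concave games over probability measures exponentially fast. We ask how fast any deterministic algorithm can be. Let $\kappa$ be a bound on the first two flat derivatives of the payoff, divided by the regularization. For large $\kappa$ and accuracy $\eps$ below a fixed negative power of $\kappa$, we prove that order $\kappa\log(1/\eps)/\log^5\kappa$ evaluations of the payoff are necessary, even if each one returns derivatives of all orders. Hence the extragradient discretization of the flow has the optimal exponential rate, up to the logarithmic factor. More generally, when the second flat derivatives have modulus of continuity $\omega$, we show that the deterministic first-order complexity in this regime is
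\[
\kappa\int_\eps^1\omega(r)\,\frac{\mathrm dr}{r}+\Big(\kappa\log\frac1\eps\Big)^{2/3}+\log\frac1\eps ,
\]
up to powers of $\log(\kappa\log(1/\eps))$ and an additive term of order $\kappa\log\kappa$.
\end{abstract}

\section{Introduction}
Adversarial training and generative modelling lead to zero-sum games in which each player chooses a probability measure \citep{hsieh,domingo}. Such games are commonly regularized by entropy and then solved by following a gradient flow. \citet{lms} proved that the Fisher-Rao (FR) flow converges exponentially fast for convex-concave payoffs whose first two flat derivatives are bounded. Their payoffs need not be bilinear, and both players move at the same speed.

A flow can always be accelerated by a change of time, so a rate in continuous time does not show that the method is a good one. The meaningful quantity is the progress made per evaluation of the payoff. For convex minimization, momentum improves this quantity by a square root. For matrix games, recent algorithms beat the extragradient method by a polynomial factor \citep{kos1,kos2}. One may therefore suspect that the FR flow can be beaten as well.

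This paper shows that, among deterministic algorithms and on the class of games studied by \citet{lms}, its exponential rate can be improved by logarithmic factors at most. We also find the property of the payoff that decides how much can be gained on smaller classes. It is the Dini integral of the modulus of continuity of the second flat derivative.

\subsection{Notation and setup}
Let $\X,\Y\subseteq\R^d$ carry absolutely continuous probability measures $\pi,\rho$, and let $\sigma>0$. The game is
\begin{equation}\label{eq:game}
\min_{\nu\in\mathcal P(\X)}\max_{\mu\in\mathcal P(\Y)}V^\sigma(\nu,\mu),\qquad
V^\sigma(\nu,\mu)\coloneqq F(\nu,\mu)+\tau\big(\KL(\nu|\pi)-\KL(\mu|\rho)\big),\qquad \tau\coloneqq\frac{\sigma^2}{2}.
\end{equation}
We write $z=(\nu,\mu)$, $z_0=(\pi,\rho)$ and
\[
G_F(z)\coloneqq\Big(\frac{\delta F}{\delta\nu}(z,\cdot),-\frac{\delta F}{\delta\mu}(z,\cdot)\Big),\qquad
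D(z|z')\coloneqq\KL(\nu|\nu')+\KL(\mu|\mu').
\]
Distances are measured by $\|z-z'\|\coloneqq2\operatorname{TV}(\nu,\nu')+2\operatorname{TV}(\mu,\mu')$, so Pinsker's inequality reads $D(z|z')\ge\frac14\|z-z'\|^2$. Brackets denote integration of functions against measures, summed over the two players, or an inner product. On Euclidean space, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $\ell_p$ norm. The letters $c,C$ denote positive absolute constants.

Under the assumptions of Section \ref{sec:main}, the game has a unique mixed Nash equilibrium (MNE) $z^*$. It is characterized by the Gibbs equations
\begin{equation}\label{eq:gibbs}
z^*\propto z_0\exp\big(-G_F(z^*)/\tau\big),
\end{equation}
where each component is normalized separately (Lemma \ref{lem:mne}). The first two flat derivatives of $F$ will be bounded by $L$. We set
\[
\kappa\coloneqq L/\sigma^2,\qquad \ell\coloneqq\log(1/\eps).
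\]

\subsection{The discretized Fisher-Rao flow and the oracle model}
Up to normalizing constants, the FR flow is $\partial_t\log z_t=-G_F(z_t)-\tau\log(z_t/z_0)$. Its extragradient discretization with step $\eta$, started at $z_0$, is
\begin{equation}\label{eq:eg}
z_{k+1/2}\propto\big(z_k\,z_0^{\eta\tau}e^{-\eta G_F(z_k)}\big)^{\frac1{1+\eta\tau}},\qquad
z_{k+1}\propto\big(z_k\,z_0^{\eta\tau}e^{-\eta G_F(z_{k+1/2})}\big)^{\frac1{1+\eta\tau}}.
\end{equation}

We compare this scheme with arbitrary deterministic algorithms, in the framework of \citet{ny}. An algorithm knows $\pi,\rho,\sigma$ and a class containing $F$. It queries $N$ pairs of probability measures, each chosen as a function of the previous answers, and then outputs a pair $\hat z$. Queries may be singular measures, and all other computation is free.

At a query $z$, the \emph{first-order oracle} returns $F(z)$ and the two functions $G_F(z)$, modulo additive constants. It supplies all that is needed for a step of a mean-field FR, Wasserstein, Wasserstein-Fisher-Rao or best response scheme. The \emph{local oracle} is stronger. It returns the germ of $F$ at $z$ for the distance $\|\cdot\|$, and hence derivatives of every order.

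\subsubsection{Sketch of the proofs}
In the FR geometry, the Hessian of $F$ is an integral operator with bounded kernel on a probability space. Its Hilbert-Schmidt norm is at most $2L$ in every dimension. A quasi-Newton method can therefore learn a fixed Hessian, and its error on a bilinear game decays like $\exp(-cN^{3/2}/\kappa)$ over a wide range of $N$. What cannot be learned is the variation of the Hessian. At distance $r$ from the equilibrium this variation is of order $L\omega(r)$, and halving the distance costs order $\kappa\omega(r)$ further steps. Summing over dyadic scales gives the Dini integral.

It follows that no quadratic payoff can give the lower bound we want. The hard payoff must present a new obstacle at every scale. We first build one obstacle, which survives $\kappa/\operatorname{polylog}\kappa$ queries. It reveals one new direction per query, and a multiscale regularizer prevents the curvatures in the old directions from adding up.

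The obstacle has two further properties. Its gradient is bounded, so it can be cut off far away. Its gradient field is also cocoercive, so it can be made affine near its own equilibrium. We place a smaller obstacle in that affine region and repeat. The Hessians of the obstacles have disjoint supports, so the bound on the second derivatives does not grow with the number of scales.

\subsection{Our contribution}
For large $\kappa$ and $\eps\le\kappa^{-C}$, we determine the number of first-order queries that deterministic algorithms need to reach $\|\hat z-z^*\|\le\eps$, for every modulus $\omega$ (Theorem \ref{thm:main}). The table gives three cases, up to powers of $\log(\kappa\ell)$ and an additive term of order $\kappa\log\kappa$.
\begin{center}
\begin{tabular}{ll}
\hline
Second flat derivatives of $F$ & Number of queries\\
\hline
bounded & $\kappa\ell$\\
modulus $\log^{-a}(e/r)$, with $a\in(0,1)$ fixed & $\kappa\ell^{1-a}+(\kappa\ell)^{2/3}+\ell$\\
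Lipschitz, or constant as for bilinear $F$ & $(\kappa\ell)^{2/3}+\ell$\\
\hline
\end{tabular}
\end{center}
The first line is the setting of \citet{lms}. There the upper bound is attained by \eqref{eq:eg}, the lower bound holds for the local oracle, and the two differ by a factor $O(\log^5\kappa)$, however small $\eps$ is (Corollary \ref{cor:fr}). We prove no lower bound for randomized algorithms.

\subsection{Related works}
Besides the FR flow, the dynamics studied for \eqref{eq:game} include the best response flow \citep{lmsbr} and the Wasserstein flow. The latter converges with separated timescales \citep{lu}. With a single timescale it is locally stable \citep{wc}, but it can oscillate \citep{mpv}. Discrete-time mirror descent-ascent on measures is analysed by \citet{lmsmd}. These works concern particular dynamics.

The scheme \eqref{eq:eg} is a composite form of Mirror-Prox \citep{nem}. Its linear convergence is known in finite dimensions \citep{cen,cst}, and we include the short proof for measures for completeness. In Euclidean geometry, matching lower bounds come from quadratic chains \citep{ox,zhz}. Theorem \ref{thm:upper} shows that quadratic instances are too easy in our setting.

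The closest earlier results concern unregularized matrix games. \citet{kos1,kos2} reach duality gap $\eps$ with $\tilde O(\eps^{-2/3})$ matrix-vector products. \citet{ks} prove a matching deterministic lower bound, and \citet{wf} extend it to randomized algorithms. Our term $(\kappa\ell)^{2/3}$ is the high-accuracy counterpart of these results, and the chain used for Theorem \ref{thm:bilinear} is of the type used by \citet{ks}. Bilinear instances cannot give the term $\kappa\ell$. We are not aware of an earlier lower bound on the exponential rate for \eqref{eq:game} that matches the known upper bound.

Our upper bound combines known tools. These are the hybrid proximal extragradient step \citep{ss}, Broyden's update and its analysis in the Hilbert-Schmidt norm \citep{bdm,griewank}, and the idea of learning the Jacobian from rejected steps \citep{jm,kos1}. The dimension-free Hilbert-Schmidt bound in the local norm of the entropy is central to \citet{kos1}.

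In the lower bound, the resisting oracle and the use of local smoothing follow \citet{ny} and \citet{gn}. Hard operators defined through an auxiliary problem on a simplex of possible answers appear, in a Euclidean setting, in \citet{rfgs}. Our regularizer was suggested by the multiscale entropies of \citet{bcllm}.

\section{Main results}\label{sec:main}
A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to[0,1]$ such that $\omega(r)/r$ is nonincreasing. We do not require $\omega(0+)=0$. Let $\mathcal F(L,\omega)$ be the class of payoffs satisfying the following three assumptions.

\begin{assumption}[Convexity-concavity]\label{a:cc}
$F$ is convex in $\nu$ and concave in $\mu$.
\end{assumption}

\begin{assumption}[Bounded flat derivatives]\label{a:bdd}
$F$ has first and second order flat derivatives in the sense of Definition \ref{def:flat}, and all of them are bounded by $L$ in absolute value.
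\end{assumption}

\begin{assumption}[Modulus of the second order flat derivatives]\label{a:mod}
Each of the four second order flat derivatives $\delta^2F$ satisfies $\|\delta^2F(z,\cdot,\cdot)-\delta^2F(z',\cdot,\cdot)\|_\infty\le2L\,\omega(\|z-z'\|)$ for $z\ne z'$.
\end{assumption}

\begin{remark}
For $\omega\equiv1$, Assumption \ref{a:mod} follows from Assumption \ref{a:bdd}, and we recover Assumptions 1--3 of \citet{lms}. A bilinear payoff with a continuous kernel bounded by $L$ belongs to $\mathcal F(L,\omega)$ for every $\omega$.
\end{remark}

Let $N_\omega(\eps)$ be the least $N$ for which some deterministic algorithm with $N$ first-order queries achieves $\|\hat z-z^*\|\le\eps$ for all $F\in\mathcal F(L,\omega)$. Define $N^{\rm loc}_\omega(\eps)\le N_\omega(\eps)$ in the same way for the local oracle. Put
\[
I_\omega(\eps)\coloneqq\int_\eps^1\omega(r)\,\frac{\mathrm dr}{r},\qquad
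\Theta_\omega(\eps)\coloneqq\kappa I_\omega(\eps)+(\kappa\ell)^{2/3}+\ell .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_0,C_0$ such that, for $\kappa\ge\kappa_0$, $\eps\le\kappa^{-C_0}$ and every modulus $\omega$,
\[
\frac{c\,\Theta_\omega(\eps)}{\log^5(\kappa\ell)}-\kappa\ \le\ N_\omega(\eps)\ \le\ C\big(\Theta_\omega(\eps)+\kappa\log\kappa\big).
\]
\end{theorem}

This follows from the next three theorems. The first of them is the main step.

\begin{theorem}\label{thm:lower}
For $\kappa\ge\kappa_0$, $\eps\in(0,1)$ and every modulus $\omega$,
\[
N^{\rm loc}_\omega(\eps)\ \ge\ \frac{c\,\kappa}{\log^5\kappa}\big(I_\omega(\eps)-C\log\kappa\big)-\frac{\ell}{\log\kappa}.
\]
The hard payoffs are smooth functions of $\lceil\kappa\rceil$ linear statistics of each player's strategy.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:cc} and \ref{a:bdd}, the scheme \eqref{eq:eg} with $\eta=1/(2L)$ satisfies $D(z^*|z_k)\le8\kappa\,(1+\frac1{4\kappa})^{-k}$.
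\item[(ii)] For $\eps\le1/2$ and every modulus $\omega$, we have $N_\omega(\eps)\le C(\Theta_\omega(\eps)+\kappa\log\kappa)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bilinear}
Let $\kappa\ge1$ and $N\ge2$. For every deterministic algorithm with $N$ first-order queries, there is a bilinear payoff with a continuous kernel bounded by $L$ such that
\[
\|\hat z-z^*\|\ \ge\ \frac{c}{\kappa^4N}\Big(1+\frac{C\sqrt{N\log N}}{\kappa}\Big)^{-(N+1)} .
\]
\end{theorem}

Taking $\omega\equiv1$ answers the question raised in the introduction.

\begin{corollary}[Optimality of the Fisher-Rao rate]\label{cor:fr}
Let $\omega\equiv1$, $\kappa\ge\kappa_0$ and $\eps\le\kappa^{-C_0}$. Then
\[
\frac{c\,\kappa}{\log^5\kappa}\log\frac1\eps\ \le\ N^{\rm loc}_\omega(\eps)\ \le\ N_\omega(\eps)\ \le\ C\kappa\log\frac1\eps ,
\]
and the upper bound is attained by \eqref{eq:eg}.
\end{corollary}

The corollary fails under any uniform continuity assumption on the second derivatives. Indeed, if $\omega(0+)=0$, then $I_\omega(\eps)=o(\ell)$. Theorem \ref{thm:upper} then gives $\limsup_{\eps\to0}N_\omega(\eps)/\ell\le C$, a bound independent of $\sigma$.

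\begin{remark}
The lower bounds apply to both Lyapunov functions of \citet{lms}. We have $D(z^*|\hat z)\ge\frac14\|\hat z-z^*\|^2$. By convexity-concavity and \eqref{eq:gibbs}, the Nikaid\^o-Isoda error of $\hat z$ is at least
\[
V^\sigma(\hat\nu,\mu^*)-V^\sigma(\nu^*,\hat\mu)\ge\tau D(\hat z|z^*)\ge\tfrac\tau4\|\hat z-z^*\|^2 .
\]
As in that paper, our classes impose no bound on the spatial gradients of the flat derivatives.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Throughout this section $\kappa$ is large, and
\[
n\coloneqq\lceil\kappa\rceil,\qquad p\coloneqq\lceil3\log\kappa\rceil,\qquad\lambda\coloneqq8p,\qquad\Lambda\coloneqq350p^3 .
\]
We write $\xi=(x,y)$ for a point of $\R^n\times\R^n$. A $C^1$ function $f$ on this space is \emph{admissible} if it is convex-concave and $G_f\coloneqq(\nabla_xf,-\nabla_yf)$ satisfies
\begin{equation}\label{eq:coco}
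\|G_f(\xi)-G_f(\xi')\|_\infty^2\le\Lambda\ip{G_f(\xi)-G_f(\xi')}{\xi-\xi'} .
\end{equation}
Then $G_f$ is $\Lambda$-Lipschitz from $\ell_1$ to $\ell_\infty$. Admissibility is preserved by adding affine functions. By Jensen's inequality, it is also preserved by convolution with compactly supported probability densities.

Let $f^{[r]}$ be the convolution of $f$ with a product of $2n$ one-dimensional mollifiers supported in $[-\frac r{4n},\frac r{4n}]$. This kernel is supported in the $\ell_1$ ball of radius $r/2$. If $f$ is admissible, the second partial derivatives of $f^{[r]}$ are bounded by $\Lambda$, and the third ones by $C\Lambda n/r$.

We need two results, both proved in Appendix \ref{app:proofs}. The first provides the obstacle at a single scale.

\begin{proposition}\label{prop:block}
Let $1\le T\le\kappa/8$ be an integer and let $r\coloneqq1/(4\Lambda T^{3/2})$. There is a procedure that receives points $\xi_t=(x_t,y_t)$, $t=1,\dots,T$, one at a time, and after each point announces a function on the $\ell_1$ ball of radius $r$ around it. At the end it produces an admissible $f$ that agrees with all the announcements, and a point $\xi^\circ=(x^\circ,y^\circ)$, such that:
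\begin{enumerate}
\item[(a)] $\|\nabla f\|_\infty\le2T$ everywhere, and $f(x^\circ,0)=0$;
\item[(b)] the entries of $x^\circ$ sum to zero, as do those of $y^\circ$, and $n|\xi^\circ|^2\le3\lambda^2T$;
\item[(c)] $f(x_t,y^\circ)-f(x^\circ,y_t)\ge\lambda/3$ for every $t$.
\end{enumerate}
\end{proposition}

The second removes the curvature of an admissible function near a point.

\begin{lemma}[Flattening]\label{lem:flat}
Let $\bar f$ be admissible, with $\bar f(\xi^+)=0$ and $\nabla\bar f(\xi^+)=0$, and let $\vartheta>0$. There is an admissible $f^\flat$ that vanishes on the Euclidean ball of radius $\vartheta$ around $\xi^+$ and has the following property. For each $\xi$ there is $\xi'$ with $|\xi-\xi'|\le2\vartheta$, $f^\flat(\xi)=\bar f(\xi')$ and $\nabla f^\flat(\xi)=\nabla\bar f(\xi')$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the cell functions $\chi_1,\dots,\chi_n$ on $\X$ and $\chi'_1,\dots,\chi'_n$ on $\Y$ from Definition \ref{def:cells}, and set
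\[
\Phi z\coloneqq\big((\ip{\chi_l}{\nu})_l,(\ip{\chi'_l}{\mu})_l\big)\in\R^{2n}.
\]
Then $\|\Phi z-\Phi z'\|_1\le\|z-z'\|$. Our payoff will have the form $U\circ\Phi$ with $U$ smooth. Its flat derivatives are $\sum_l\partial_lU\,\chi_l$, $\sum_{k,l}\partial_{kl}U\,\chi_k\otimes\chi_l$, and so on. The cells are disjoint, so it suffices to check Assumptions \ref{a:bdd} and \ref{a:mod} for each partial derivative of $U$.

Let $\vartheta\coloneqq\kappa^{-K}$, where $K$ is a large absolute constant. We write $O^*(Y)$ for a quantity of size at most $\kappa^CY$, with $C$ independent of $K$. The choice among the usual norms in dimension $2n$ does not affect this notation. We take $K$ so large that the finitely many terms $O^*(\vartheta)$ below are as small as required.

\medskip\noindent\emph{Step 1: The induction hypothesis.}
Set $R_e\coloneqq\vartheta^{3e+1}$ and $\zeta_0\coloneqq\Phi z_0$. Define $q$ by $q(\zeta_0+(x,y))\coloneqq\frac\tau2(|x|^2-|y|^2)$. We answer the queries in stages $e=0,1,\dots$. At the start of stage $e$ the following will hold.
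\begin{itemize}
\item[(H1)] $U_e=q+\sum_{k<e}\psi_k$ is smooth and convex-concave, and $\|\nabla\psi_k\|_\infty\le\tau R_k$ for $k<e$.
\item[(H2)] Let $z_e=(\nu_e,\mu_e)$ be the MNE for $U_e\circ\Phi$, and let $B_e$ be the closed Euclidean ball of radius $R_e$ around $\zeta_e\coloneqq\Phi z_e$. Then $B_e\subseteq\dots\subseteq B_0$, and $U_e-q$ is affine on $B_e$.
\item[(H3)] Every query $z$ made so far has $\Phi z\notin B_e$, and its answer is the germ of $U_e\circ\Phi$ at $z$.
\end{itemize}
For $e=0$ this holds with $U_0=q$. By (H1) and (H2), $\|\nabla U_e(\zeta_e)\|_\infty\le3\tau\vartheta$. Hence \eqref{eq:gibbs} gives $\nu_e\ge\pi/2$ and $\mu_e\ge\rho/2$.

Define
\begin{equation}\label{eq:Te}
c_e\coloneqq\frac{L\,\omega(R_{e+1})}{8\Lambda},\qquad
T_e\coloneqq\Big\lfloor\frac{c_e}{120\,\tau\lambda}\Big\rfloor=\Big\lfloor\frac{\kappa\,\omega(R_{e+1})}{480\,\Lambda\lambda}\Big\rfloor .
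\end{equation}
If $T_e=0$, we take $\psi_e=0$ and go to the next stage. Otherwise we write $T=T_e$ and $s=\vartheta R_e$, and we use the rescaled coordinate $\xi=(\zeta-\zeta_e)/s$. In this coordinate, $B_e$ has radius $1/\vartheta$.

\medskip\noindent\emph{Step 2: Answering $T$ queries.}
Let $\varphi_{\xi',R}$ be a standard smooth radial cutoff with values in $[0,1]$. It equals $1$ within distance $R/2$ of $\xi'$ and vanishes beyond distance $R$. Its partial derivatives of order $k\le3$ are bounded by $CR^{-k}$.

We pass the rescaled images $\xi_1,\dots,\xi_T$ of the next $T$ queries to the procedure of Proposition \ref{prop:block}. We answer with the germs of $\tilde U\circ\Phi$, where
\[
\tilde U(\zeta)\coloneqq U_e(\zeta)+c_es^2\,\varphi_{0,1/\vartheta}(\xi)\,f^{[r]}(\xi).
\]
This is possible because the $t$-th announcement determines $f^{[r]}$ near $\xi_t$.

By (a) and (b), $f^{[r]}=O^*(1/\vartheta)$ and $\nabla f^{[r]}=O^*(1)$ on the support of the cutoff. Therefore
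\begin{equation}\label{eq:cut}
\nabla^2\big(\varphi_{0,1/\vartheta}f^{[r]}\big)=\varphi_{0,1/\vartheta}\nabla^2f^{[r]}+O^*(\vartheta).
\end{equation}
The diagonal blocks of the first term on the right have the signs required for convexity-concavity. After multiplication by $c_e\le L$, the error has operator norm at most $\tau$. On $B_e$ we have $\nabla^2U_e=\nabla^2q$, which absorbs this error. So $\tilde U$ is convex-concave.

\medskip\noindent\emph{Step 3: The new equilibrium is far from the queries.}
Let $z^+=(\nu^+,\mu^+)$ be the MNE for $\tilde U\circ\Phi$, with rescaled image $\xi^+=(x^+,y^+)$. Lemma \ref{lem:mne} gives $\|z^+-z_e\|\le4Tc_es/\tau$, so $\xi^+=O^*(1)$.

Let $\nu_{e,l}$ be $\nu_e$ conditioned on $\{\chi_l=1\}$, a set of $\nu_e$-measure at least $1/(4n)$. Put $\nu^\circ\coloneqq\nu_e+s\sum_lx_l^\circ\,\nu_{e,l}$, and define $\mu^\circ$ likewise. By (b), and since $s\le\vartheta$, these are probability measures. The pair $z^\circ=(\nu^\circ,\mu^\circ)$ has rescaled image $\xi^\circ$. Bounding relative entropy by the $\chi^2$-divergence gives
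\[
D(z^\circ|z_e)\le4ns^2|\xi^\circ|^2 .
\]
Consider any $(\nu,\mu)$ of finite relative entropy whose rescaled image $(x,y)$ has norm at most $1/(2\vartheta)$. By (H2) and \eqref{eq:gibbs}, the regularized payoff for $\tilde U\circ\Phi$ is
\[
V^\sigma(\nu,\mu)=\text{const}+\tau\KL(\nu|\nu_e)-\tau\KL(\mu|\mu_e)+\frac{\tau s^2}2\big(|x|^2-|y|^2\big)+c_es^2f^{[r]}(x,y).
\]
We insert this in the saddle point inequality $V^\sigma(\nu^+,\mu^\circ)\le V^\sigma(\nu^\circ,\mu^+)$ and discard nonnegative terms. With (b) and \eqref{eq:Te}, we obtain
\[
f^{[r]}(x^+,y^\circ)-f^{[r]}(x^\circ,y^+)\le\frac{5\tau n|\xi^\circ|^2}{c_e}\le\frac{15\tau\lambda^2T}{c_e}\le\frac\lambda8 .
\]
Since $|f^{[r]}-f|\le Tr$, property (c) shows that the left-hand side is at least $\lambda/4$ when $\xi^+$ is replaced by $\xi_t$. By (a), $\|\xi_t-\xi^+\|_1\ge\lambda/(16T)$. In particular,
\begin{equation}\label{eq:far}
|\xi_t-\xi^+|>\kappa^{-2}\qquad(1\le t\le T).
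\end{equation}

\medskip\noindent\emph{Step 4: Making room for the next stage.}
Let $\bar f$ be $f^{[r]}$ minus its tangent plane at $\xi^+$, and let $f^\flat$ be given by Lemma \ref{lem:flat}. The function $(f^\flat)^{[\vartheta]}$ is admissible and vanishes within distance $\vartheta/2$ of $\xi^+$. Its values and gradients differ from those of $\bar f$ by $O^*(\vartheta)$. Define
\[
\hat f\coloneqq\varphi_{0,1/\vartheta}f^{[r]}+\varphi_{\xi^+,\kappa^{-2}}\big((f^\flat)^{[\vartheta]}-\bar f\big),\qquad
\psi_e(\zeta)\coloneqq c_es^2\hat f(\xi).
\]
On the support of the second cutoff, the first one equals $1$. There $\nabla^2\hat f$ is a convex combination of $\nabla^2f^{[r]}$ and $\nabla^2(f^\flat)^{[\vartheta]}$, plus $O^*(\vartheta)$. Elsewhere \eqref{eq:cut} applies. As in Step 2, $U_{e+1}\coloneqq U_e+\psi_e$ is convex-concave.

The first, second and third partial derivatives of $\hat f$ are bounded by $O^*(1)$, $2\Lambda$ and $O^*(1/\vartheta)$, respectively. Since $s=\vartheta R_e$ and $R_{e+1}=\vartheta^2s$, it follows that
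\begin{equation}\label{eq:psi}
|\partial\psi_e|\le\tau R_e,\qquad|\partial^2\psi_e|\le2\Lambda c_e,\qquad|\partial^3\psi_e|\le c_e/R_{e+1}.
\end{equation}
This proves (H1) for $e+1$.

Within distance $\vartheta/2$ of $\xi^+$, the function $\hat f$ is the tangent plane of $f^{[r]}$. So $U_{e+1}$ and $\tilde U$ have the same gradient at $\Phi z^+$, and \eqref{eq:gibbs} gives $z_{e+1}=z^+$. The ball $B_{e+1}$ has rescaled radius $\vartheta^2$, so it lies in $B_e$ and $\psi_e$ is affine on it. This proves (H2).

By \eqref{eq:far}, the queries of this stage are mapped outside $B_{e+1}$, and $U_{e+1}=\tilde U$ near their images. The germs at earlier queries are unchanged, because $\psi_e$ vanishes outside $B_e$. This proves (H3).

\medskip\noindent\emph{Step 5: The payoff belongs to $\mathcal F(L,\omega)$.}
Stop after $E$ stages and put $F\coloneqq U_E\circ\Phi$. The Hessian of $\psi_e$ vanishes outside $B_e\setminus B_{e+1}$, and these sets are disjoint. By \eqref{eq:psi}, the second partial derivatives of $U_E$ are bounded by $\tau+L/4\le L$. On the range of $\Phi$, the first ones are bounded by $2\tau\le L$.

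Take two points at $\ell_1$ distance $h>0$. By \eqref{eq:psi}, a second partial derivative of $\psi_e$ changes between them by at most
\[
c_e\min\Big\{4\Lambda,\frac h{R_{e+1}}\Big\}\le\frac L2\,\omega(R_{e+1})\min\Big\{1,\frac h{R_{e+1}}\Big\}\le\frac L2\,\omega(h).
\]
The last inequality uses both monotonicity properties of a modulus. At most two indices $e$ contribute, and $\nabla^2q$ is constant. So Assumption \ref{a:mod} holds.

\medskip\noindent\emph{Step 6: Counting the queries.}
If $\eps>R_0$, then $I_\omega(\eps)\le K\log\kappa$ and there is nothing to prove. Otherwise let $E$ be the largest index with $R_E\ge\eps$. Note that $E\le\ell/\log\kappa$.

Suppose that an algorithm makes fewer than $\sum_{e<E}T_e$ queries. We treat its output as one more query, repeated until the $E$ stages are complete. By (H3), the answers are those of $F$, and $\|\hat z-z^*\|\ge|\Phi\hat z-\zeta_E|>R_E\ge\eps$. Hence $N^{\rm loc}_\omega(\eps)\ge\sum_{e<E}T_e$. Since $\omega$ is nondecreasing and at most $1$,
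\[
\sum_{e<E}\omega(R_{e+1})\ge\frac1{3K\log\kappa}\int_{R_{E+1}}^{R_1}\omega(r)\,\frac{\mathrm dr}r\ge\frac{I_\omega(\eps)-4K\log\kappa}{3K\log\kappa}.
\]
The theorem now follows from \eqref{eq:Te} and $\Lambda\lambda=2800p^4$.
\end{proof}

\appendix
\section{Technical results and proofs}\label{app:proofs}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:mne}
A convex-concave $F$ with bounded first order flat derivatives has a unique MNE, which is the unique solution of \eqref{eq:gibbs}. If $z,z'$ are the MNEs for two such payoffs $F,F'$, then $\|z-z'\|\le\frac2\tau\|G_F(z')-G_{F'}(z')\|_\infty$.
\end{lemma}

\begin{proof}
Consider the pairs of probability densities with respect to $z_0$ that are bounded by a large constant. They form a convex set that is weakly compact in $L^2$. The right-hand side of \eqref{eq:gibbs} maps this set to itself, and it is weakly continuous by dominated convergence. So it has a fixed point, by the Schauder-Tychonoff theorem. A fixed point is an MNE by convexity-concavity, and the MNE is unique by strict convexity of the entropy.

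For the second claim, \eqref{eq:gibbs} and the monotonicity of $G_F$ give
\[
\tfrac\tau2\|z-z'\|^2\le\tau\big(D(z|z')+D(z'|z)\big)=\ip{G_{F'}(z')-G_F(z)}{z-z'}\le\ip{G_{F'}(z')-G_F(z')}{z-z'}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:extreme}
A subspace of $\R^n$ of codimension at most $n/2$ contains a vector of $[-1,1]^n$ with at least $n/2$ entries equal to $\pm1$.
\end{lemma}

\begin{proof}
Take an extreme point of the intersection of the subspace with the cube. If more than $n/2$ of its entries were in $(-1,1)$, the subspace would contain a nonzero vector supported on those entries. This contradicts extremality.
\end{proof}

We will also use the $2$-smoothness of $\ell_p$ for $p\ge2$ \citep{jn}:
\begin{equation}\label{eq:lp}
\|v+w\|_p^2\le\|v\|_p^2+\ip{\nabla\|\cdot\|_p^2(v)}{w}+(p-1)\|w\|_p^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Define
\[
f^\flat(x,y)\coloneqq\min_{|w_1|\le\vartheta}\max_{|w_2|\le\vartheta}\bar f(x+w_1,y+w_2).
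\]
Let $w=(w_1,w_2)$ be a saddle point, and put $\xi'=\xi+w$ and $\Gamma=(\Gamma_1,\Gamma_2)=G_{\bar f}(\xi')$. The optimality conditions say that $w_i$ minimizes $\ip{\Gamma_i}{\cdot}$ over the ball of radius $\vartheta$. For any $\tilde x$, it follows that
\[
f^\flat(\tilde x,y)\ge\min_{|\tilde w_1|\le\vartheta}\bar f(\tilde x+\tilde w_1,y+w_2)\ge f^\flat(x,y)+\ip{\Gamma_1}{\tilde x-x}.
\]
So $f^\flat$ is convex in $x$, with subgradient $\Gamma_1$. In the same way it is concave in $y$, with supergradient $-\Gamma_2$.

For a second point $\tilde\xi$, with associated $\tilde w,\tilde\xi',\tilde\Gamma$, the optimality conditions give $\ip{\Gamma-\tilde\Gamma}{w-\tilde w}\le0$. Hence
\[
\ip{\Gamma-\tilde\Gamma}{\xi-\tilde\xi}\ge\ip{\Gamma-\tilde\Gamma}{\xi'-\tilde\xi'}\ge\Lambda^{-1}\|\Gamma-\tilde\Gamma\|_\infty^2 .
\]
Thus $\Gamma$ is a continuous function of $\xi$. Therefore $f^\flat$ is $C^1$ and admissible, with $G_{f^\flat}=\Gamma$. Finally, if $|\xi-\xi^+|\le\vartheta$, then $w=\xi^+-\xi$ is a saddle point, and $f^\flat(\xi)=0$.
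\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}
Set
\[
\delta\coloneqq\frac1{4T},\qquad\theta_t\coloneqq1-2(t-1)\delta,\qquad r_k\coloneqq2^k\delta\quad(0\le k<p).
\]
Then $\theta_{T+1}=1/2$ and $r=\delta/(\Lambda\sqrt T)$. For large $\kappa$ we have
\[
r_{p-1}\ge\sqrt T,\qquad n\le e^p,\qquad p(T+1)\le e^p,\qquad 2T+p+2\le n/2 .
\]

\medskip\noindent\emph{Step 1: Models.}
A \emph{label} is a nonnegative array $P(k,t)$, $0\le k<p$, $1\le t\le T+1$, such that $\sum_tP(k,t)\le1$ for each $k$. Define the convex $C^1$ function
\[
\Psi(P)\coloneqq\frac p{p+1}\sum_{k,t}r_k^2P(k,t)^{1+1/p},\qquad\text{so that}\qquad\nabla\Psi(P)(k,t)=r_k^2P(k,t)^{1/p}.
\]
A \emph{model} is a finite matrix $M$, together with a vector $g_i\in\R^n$ and a label $P_i$ for each row $i$, and a vector $h_j\in\R^n$ and a label $Q_j$ for each column $j$. Every quantity indexed by rows or columns is extended linearly to probability vectors $u$ on rows and $v$ on columns. For example, $g_u=\sum_iu_ig_i$. The \emph{value} of the model is
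\[
f(x,y)\coloneqq\max_u\min_v\mathcal L(u,v),\qquad
\mathcal L(u,v)\coloneqq\ip{g_u}x-\ip{h_v}y+M(u,v)-\Psi(P_u)+\Psi(Q_v).
\]
The function $\mathcal L$ is concave in $u$ and convex in $v$, so it has saddle points. At $(u,v)$, the \emph{scores} of row $i$ and column $j$ are the partial derivatives
\[
A_i=\ip{g_i}x+M(i,v)-\ip{\nabla\Psi(P_u)}{P_i},\qquad
B_j=-\ip{h_j}y+M(u,j)+\ip{\nabla\Psi(Q_v)}{Q_j}.
\]
The pair $(u,v)$ is a saddle point if and only if $A_i\le A_u$ and $B_j\ge B_v$ for all $i,j$.

Call a model \emph{decodable} if there are vectors $w_{k,t}\in\R^n$ such that
\begin{equation}\label{eq:decode}
g_i=\sum_{k,t}P_i(k,t)\,w_{k,t}\quad\text{for all }i,\qquad\|w_{k,t}\|_\infty\le8\sqrt p\,r_k,
\end{equation}
and the same holds, with other vectors, for $h_j$ and $Q_j$.

\medskip\noindent\emph{Step 2: The value of a decodable model is admissible.}
Let $P=P_u$ and $\tilde P=P_{\tilde u}$, and let $\bar P$ be their entrywise maximum. Entrywise,
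\[
(P^{1/p}-\tilde P^{1/p})(P-\tilde P)\ge\tfrac1p\,\bar P^{1/p-1}(P-\tilde P)^2,
\]
where entries with $\bar P=0$ are omitted. There are at most $e^p$ entries and $\sum\bar P\le2p$, so H\"older's inequality gives $\sum\bar P^{1-1/p}\le2ep$. By \eqref{eq:decode} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:strong}
\|g_u-g_{\tilde u}\|_\infty^2\le64p\Big(\sum_{k,t}r_k|P-\tilde P|\Big)^2\le128e\,p^3\,\ip{\nabla\Psi(P)-\nabla\Psi(\tilde P)}{P-\tilde P}.
\end{equation}
The same holds for the columns, and $128e\,p^3\le\Lambda$.

Now let $(u,v)$ and $(\tilde u,\tilde v)$ be saddle points at $(x,y)$ and $(\tilde x,\tilde y)$. We add the four optimality conditions, testing each saddle point against the other. The terms in $M$ cancel, which leaves
\[
\ip{\nabla\Psi(P_u)-\nabla\Psi(P_{\tilde u})}{P_u-P_{\tilde u}}+\ip{\nabla\Psi(Q_v)-\nabla\Psi(Q_{\tilde v})}{Q_v-Q_{\tilde v}}
\le\ip{g_u-g_{\tilde u}}{x-\tilde x}+\ip{h_v-h_{\tilde v}}{y-\tilde y}.
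\]
With \eqref{eq:strong}, this shows that $(g_u,h_v)$ is a continuous function of $(x,y)$ satisfying \eqref{eq:coco}. The function $f(\cdot,y)$ is a maximum of affine functions, and $g_u$ is a subgradient of it. After exchanging the maximum and the minimum, we see likewise that $f(x,\cdot)$ is concave with supergradient $-h_v$. Hence $f$ is admissible and $G_f=(g_u,h_v)$.

\medskip\noindent\emph{Step 3: The procedure.}
Each column will also carry a number $m_j\ge0$. Model $0$ has one row and one column, both indexed by $0$, and all its data are zero.

When $\xi_t$ arrives, take model $t-1$ at the point $\xi_t$, and let $(u,v)$ be a saddle point of the penalized function $\mathcal L(u,v)+\frac\lambda2(\theta_t-\delta-m_v)_+^2$. Set
\[
\gamma\coloneqq(\theta_t-\delta-m_v)_+\in[0,1],\qquad b\coloneqq\gamma(\gamma+\delta),\qquad\alpha_k\coloneqq\frac b{b+r_k^2}.
\]
In terms of the scores at $(u,v)$, the optimality conditions are
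\begin{equation}\label{eq:parent}
A_i\le A_u,\qquad B_j+\lambda\gamma(\theta_t-m_j)\ge B_v+\lambda\gamma(\theta_t-m_v)=B_v+8pb .
\end{equation}

Choose $a_t\in\R^n$ with $|a_t|^2=n$ and $\|a_t\|_\infty\le\sqrt2$. We require it to be orthogonal to $x_1,\dots,x_t$, to $a_1,\dots,a_{t-1}$, to the all-ones vector, and to $p+1$ further vectors named in Step 4. This is possible by Lemma \ref{lem:extreme}. Note that $\|a_t\|_p\le4$. Choose $a'_t$ in the same way, using $y_1,\dots,y_t$ and the column data.

Model $t$ is obtained by adding a row and a column, both indexed by $t$:
\begin{align*}
g_t&\coloneqq g_u+\gamma a_t,& P_t(k,\cdot)&\coloneqq(1-\alpha_k)P_u(k,\cdot)+\alpha_k\mathbf 1_{\{t\}},\\
h_t&\coloneqq h_v+\gamma a'_t,& Q_t(k,\cdot)&\coloneqq(1-\alpha_k)Q_v(k,\cdot)+\alpha_k\mathbf 1_{\{t\}}.
\end{align*}
We put $m_t\coloneqq m_v+\gamma$, so that $m_t\ge\theta_t-\delta$. For $i,j<t$ we set
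\begin{equation}\label{eq:M}
\begin{gathered}
M(t,j)\coloneqq M(u,j)+\lambda\gamma(\theta_t-m_j)-2pb,\\
M(i,t)\coloneqq M(i,v)+2pb,\qquad M(t,t)\coloneqq M(u,v)+4pb .
\end{gathered}
\end{equation}
The procedure announces the value of model $t$ on the ball of radius $r$ around $\xi_t$.

After step $T$, we add one last row, denoted by $*$. Choose $a_{T+1}$ with the same norms as above, orthogonal to all the $x_t$, to $a_1,\dots,a_T$ and to the all-ones vector. Let $k_*$ be the index with $r_{k_*}\in(\frac12,1]$, and set
\[
g_*\coloneqq a_{T+1},\qquad P_*\coloneqq\mathbf 1_{\{(k_*,T+1)\}},\qquad M(*,j)\coloneqq M(0,j)+\lambda\big(\tfrac12-m_j\big)-1 .
\]
The function $f$ of the proposition is the value of this final model.

\medskip\noindent\emph{Step 4: All these models are decodable.}
We treat the rows, since the argument for the columns is identical. To each row $i\ne*$ we attach moving averages $E_i^0,\dots,E_i^p\in\R^n$. They are defined by $E_0^k=0$ and, at step $t$,
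\[
E_t^k\coloneqq(1-\alpha_k)(E_u^k+\gamma a_t).
\]
Here $r_p\coloneqq\infty$ and $\alpha_p\coloneqq0$, so $E_i^p=g_i$. The $p+1$ further vectors of Step 3 are the gradients of $\|\cdot\|_p^2$ at $E_u^0,\dots,E_u^p$.

We claim that $\|E_i^k\|_p^2\le16p\,r_k^2$ for $k<p$. This bound passes to mixtures by convexity. By \eqref{eq:lp} and $\gamma^2\le b$, it passes to the new row:
\[
\|E_t^k\|_p^2\le(1-\alpha_k)^2\,16p\,(r_k^2+\gamma^2)\le16p\,(1-\alpha_k)(r_k^2+b)=16p\,r_k^2 .
\]
In the same way, $\|g_t\|_p^2\le16p\,t\le16p\,r_{p-1}^2$.

Direct calculation gives $\alpha_k-\alpha_{k+1}=\alpha_k(1-r_k^2/r_{k+1}^2)(1-\alpha_{k+1})$ and $(1-\alpha_0)\gamma=\alpha_0\delta^2/(\gamma+\delta)$. Therefore
\begin{align*}
E_t^{k+1}-E_t^k&=(1-\alpha_k)(E_u^{k+1}-E_u^k)+\alpha_k\Big(1-\frac{r_k^2}{r_{k+1}^2}\Big)E_t^{k+1}\qquad(0\le k<p),\\
E_t^0&=(1-\alpha_0)E_u^0+\alpha_0\frac{\delta^2}{\gamma+\delta}\,a_t .
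\end{align*}
These recursions have the same form as those for $P_t(k,\cdot)$ and $P_t(0,\cdot)$. By induction, $E_i^{k+1}-E_i^k$ is the combination of the vectors $(1-r_k^2/r_{k+1}^2)E_t^{k+1}$ with weights $P_i(k,t)$, and similarly for $E_i^0$. Summing over $k$ gives the identity in \eqref{eq:decode}, with
\[
w_{k,t}\coloneqq\Big(1-\frac{r_k^2}{r_{k+1}^2}\Big)E_t^{k+1}+\mathbf 1_{\{k=0\}}\frac{\delta^2}{\gamma+\delta}\,a_t,
\]
where $\gamma$ is the value at step $t$. The bounds above give $\|w_{k,t}\|_\infty\le8\sqrt p\,r_k$. For the last row we take $w_{k_*,T+1}\coloneqq a_{T+1}$.

\medskip\noindent\emph{Step 5: Row $t$ and column $t$ form a saddle point of model $t$ at $\xi_t$.}
We have $\sum_k\alpha_kr_k^2\le pb$ and $(1-\alpha_k)^{1/p}\ge1-\alpha_k$. Hence, for every label $P$,
\begin{align}
\ip{\nabla\Psi(P)}{P_t}&\ge\ip{\nabla\Psi(P)}{P_u}-pb,\label{eq:l1}\\
\ip{\nabla\Psi(P_t)}{P}&\ge\ip{\nabla\Psi(P_u)}{P}-pb,\label{eq:l2}\\
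\ip{\nabla\Psi(P_t)}{P_t}&\le\ip{\nabla\Psi(P_u)}{P_u}+pb .\label{eq:l3}
\end{align}
The same inequalities hold for $Q_t$ and $Q_v$.

Let $A_i,B_j$ be as in \eqref{eq:parent}. We compute the scores at the pure pair $(t,t)$, using \eqref{eq:parent}, \eqref{eq:M}, \eqref{eq:l2}, \eqref{eq:l3} and $\ip{a_t}{x_t}=\ip{a'_t}{y_t}=0$.
\begin{itemize}
\item An old row $i$ has score at most $A_i+3pb\le A_u+3pb$. Row $t$ has score at least $A_u+3pb$.
\item An old column $j$ has score at least $B_j+\lambda\gamma(\theta_t-m_j)-3pb\ge B_v+5pb$. Column $t$ has score at most $B_v+5pb$.
\end{itemize}
This proves the claim.

\medskip\noindent\emph{Step 6: The announcements remain valid.}
Fix $t'\le T$ and $\xi=(x,y)$ with $\|\xi-\xi_{t'}\|_1\le r$. Let $(\bar u,\bar v)$ be a saddle point of model $t'$ at $\xi$. We show that it remains a saddle point in all later models, so that the value at $\xi$ never changes.

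By induction and orthogonality,
\begin{equation}\label{eq:mass}
m_j=\frac1n\Big\langle h_j,\sum_{t\le T}a'_t\Big\rangle,\qquad\frac1n\Big\|\sum_{t\le T}a'_t\Big\|_1\le\sqrt T .
\end{equation}
Steps 2, 4 and 5 give $\|h_{\bar v}-h_{t'}\|_\infty\le\Lambda r$. Hence
\[
m_{\bar v}\ge m_{t'}-\delta\ge\theta_{t'+1}\ge\tfrac12 .
\]

Consider a later step $t$, with its data $u,v,\gamma,b$. By orthogonality, $|\ip{a_t}x|$ and $|\ip{a'_t}y|$ are at most $2r$. Moreover, $2r\gamma\le pb$. We compute scores at $(\bar u,\bar v)$, using \eqref{eq:M} and \eqref{eq:l1}. The score of row $t$ exceeds the $u$-average of the old row scores by at most
\[
2r\gamma+\lambda\gamma(\theta_t-m_{\bar v})-2pb+pb\le0 .
\]
The score of column $t$ exceeds the $v$-average of the old column scores by at least $-2r\gamma+2pb-pb\ge0$. The old scores are unchanged, so $(\bar u,\bar v)$ is still a saddle point.

Finally, $\ip{\nabla\Psi(P_{\bar u})}{P_*}=0$. So the score of row $*$ exceeds that of row $0$ by at most $2r+\lambda(\frac12-m_{\bar v})-1\le0$.

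\medskip\noindent\emph{Step 7: Properties (a), (b) and (c).}
Each step adds a vector of sup norm at most $2$ to a mixture of earlier vectors, so $\|\nabla f\|_\infty\le2T$. Define
\[
x^\circ\coloneqq-\frac\lambda n\sum_{t\le T+1}a_t,\qquad y^\circ\coloneqq-\frac\lambda n\sum_{t\le T}a'_t .
\]
Then $n|\xi^\circ|^2=\lambda^2(2T+1)$, and (b) holds.

Every row satisfies $\ip{g_i}{x^\circ}+M(i,0)\le0$. Indeed, passing from the mixture $u$ to row $t$ changes this quantity by $-\lambda\gamma+\lambda\gamma\theta_t-2pb\le0$, and for row $*$ it equals $-\lambda/2-1$. Choosing column $0$ in the definition of $f$ gives $f(x^\circ,y)\le0$ for all $y$.

By induction from \eqref{eq:M}, $M(0,j)\ge0$ for all $j$. Choosing row $0$ gives $f(x^\circ,0)\ge0$, which completes the proof of (a). Choosing row $*$ and using \eqref{eq:mass} gives
\[
f(x_t,y^\circ)\ge\min_j\big(\lambda m_j+M(*,j)\big)-\Psi(P_*)\ge\frac\lambda2-2\ge\frac\lambda3 .
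\]
This proves (c).\qed

\subsection{Proof of Theorem \ref{thm:upper}}
We write $G=G_F$. By Assumption \ref{a:bdd}, $\|G(z)-G(z')\|_\infty\le L\|z-z'\|$.

\medskip\noindent\emph{Step 1: The extragradient scheme.}
Each update in \eqref{eq:eg} minimizes a functional $z\mapsto\eta\ip gz+\eta\tau D(z|z_0)+D(z|z_k)$. If $z'$ is the minimizer, the value at $z$ exceeds the minimum by exactly $(1+\eta\tau)D(z|z')$. We use this with $z=z_{k+1}$ for the first update and with $z=z^*$ for the second. Writing $\tilde z=(\tilde\nu,\tilde\mu)=z_{k+1/2}$ and adding, we obtain
\begin{multline*}
\eta\Big(\ip{G(\tilde z)}{\tilde z-z^*}+\tau D(\tilde z|z_0)-\tau D(z^*|z_0)\Big)=D(z^*|z_k)-(1+\eta\tau)D(z^*|z_{k+1})\\
+\eta\ip{G(\tilde z)-G(z_k)}{\tilde z-z_{k+1}}-D(\tilde z|z_k)-(1+\eta\tau)D(z_{k+1}|\tilde z).
\end{multline*}
The left-hand side is at least $\eta(V^\sigma(\tilde\nu,\mu^*)-V^\sigma(\nu^*,\tilde\mu))\ge0$. For $\eta=1/(2L)$, the second line is nonpositive by Pinsker's inequality. Finally, $\eta\tau=1/(4\kappa)$, and \eqref{eq:gibbs} gives $D(z^*|z_0)\le8\kappa$. This proves (i).

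\medskip\noindent\emph{Step 2: Passing to a Hilbert space.}
By (i), $O(\kappa\log\kappa)$ queries give a pair $z_k$ with $2L\|z_k-z^*\|\le\tau/3$. Let $\bar z=(\bar\nu,\bar\mu)\propto z_0\exp(-G(z_k)/\tau)$. Then $|\log(z^*/\bar z)|\le1/3$.

We identify pairs of measures with their densities in $\mathcal H\coloneqq L^2(\bar\nu)\oplus L^2(\bar\mu)$, whose norm we denote by $|\cdot|$. Thus $\|\cdot\|\le\sqrt2\,|\cdot|$ and $|\bar z-z^*|\le1$. We regard $G(z)$ as an element of $\mathcal H$ by centring each component under $\bar z$.

Let $\mathcal K$ be the set of pairs of probability densities with values in $[\frac12,2]$. It contains $z^*$, and $\mathcal R\coloneqq D(\cdot|z_0)$ is $\frac12$-strongly convex on it. Let $J$ be the integral operator on $\mathcal H$ given by the second flat derivatives at $z^*$, with the signs of $G$ and followed by centring. Its four kernels are bounded by $L$, so $\|J\|_{\rm HS}^2\le4L^2$.

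\medskip\noindent\emph{Step 3: The algorithm.}
The algorithm keeps a point $z$, initially $\bar z$, and a finite-rank operator $B$, initially $0$. It runs in phases $j=0,1,\dots$. Phase $j$ starts from a point $z^{(j)}\in\mathcal K$ with $|z^{(j)}-z^*|\le2^{-j}$, and uses
\[
\mathcal C\coloneqq\{z\in\mathcal K:|z-z^{(j)}|\le2^{-j}\},\qquad
\frac1\eta\coloneqq128L\big(\omega(2^{-j})+(\kappa\ell)^{-1/3}\big).
\]
Note that $z^*\in\mathcal C$. Any pair whose components are taken from points of $\mathcal C$ is within $\|\cdot\|$-distance $4\cdot2^{-j}$ of $z^*$. Since $\omega(4r)\le4\omega(r)$, Assumption \ref{a:mod} gives
\begin{equation}\label{eq:nonlin}
|G(z')-G(z)-J(z'-z)|\le16L\,\omega(2^{-j})\,|z'-z|\le\frac{|z'-z|}{8\eta}\qquad(z,z'\in\mathcal C).
\end{equation}

Let $\mathcal R_{\mathcal C}$ equal $\mathcal R$ on $\mathcal C$ and $+\infty$ elsewhere. One iteration queries $z$ and finds $z'\in\mathcal C$ with
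\begin{equation}\label{eq:sub}
\frac{z-z'}\eta-G(z)-B(z'-z)\in\tau\,\partial\mathcal R_{\mathcal C}(z').
\end{equation}
This says that $z'$ is a fixed point of a proximal map composed with an affine map of finite rank. Such a point exists by Schauder's theorem. We query $z'$, and set $d\coloneqq z'-z$ and $h\coloneqq G(z')-G(z)-Bd$.
\begin{itemize}
\item If $\eta|h|\le|d|/2$, the step is \emph{accepted}. We put $w\coloneqq z'-\eta h$ and replace $z$ by the projection of $(w+\eta\tau z')/(1+\eta\tau)$ onto $\mathcal C$.
\item Otherwise the step is \emph{rejected}. We keep $z$ and replace $B$ by $B+h\ip d\cdot/|d|^2$.
\end{itemize}
The phase ends after $\lceil3/(\eta\tau)\rceil$ accepted steps.

\medskip\noindent\emph{Step 4: Counting the iterations.}
By \eqref{eq:sub}, $(z-w)/\eta\in G(z')+\tau\partial\mathcal R_{\mathcal C}(z')$. The operator $G+\tau\partial\mathcal R_{\mathcal C}$ is $\frac\tau2$-strongly monotone, and its value at $z^*$ contains $0$. So at an accepted step,
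\[
|w-z^*|^2=|z-z^*|^2-2\ip{z-w}{z'-z^*}+\eta^2|h|^2-|d|^2\le|z-z^*|^2-\eta\tau|z'-z^*|^2 .
\]
By convexity, the step divides $|z-z^*|^2$ by at least $1+\eta\tau$. A phase therefore divides it by at least $4$, as the next phase requires.

After $\lceil\log_2(2/\eps)\rceil$ phases we have $\|z-z^*\|\le\eps$. The number of accepted steps is at most
\[
\sum_j\Big(1+768\kappa\big(\omega(2^{-j})+(\kappa\ell)^{-1/3}\big)\Big)\le C\big(\kappa+\Theta_\omega(\eps)\big).
\]

At a rejected step, \eqref{eq:nonlin} gives $|(B-J)d|\ge3|d|/(8\eta)$ before the update and $|(B-J)d|\le|d|/(8\eta)$ after it. The operator $B$ is unchanged on $d^\perp$. Hence $\|B-J\|_{\rm HS}^2$ decreases by at least $1/(8\eta^2)\ge4L^2(\kappa\ell)^{-2/3}$. So there are at most $(\kappa\ell)^{2/3}$ rejected steps in total. Each iteration uses two queries, and (ii) follows.\qed

\subsection{Proof of Theorem \ref{thm:bilinear}}
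In this subsection we put
\[
m\coloneqq N+1,\qquad n\coloneqq8m,\qquad p\coloneqq\lceil2\log n\rceil,\qquad b\coloneqq\frac L{22\sqrt{pm}},\qquad\beta\coloneqq\frac\tau{144\kappa^3m}.
\]

\medskip\noindent\emph{Step 1: The chain.}
We choose functions $a_1,\dots,a_m$ in the span of $n$ cell functions, on $\X$ for odd indices and on $\Y$ for even ones. Let $X_j(z)$ be the integral of $a_j$ against the corresponding component of $z$. Define
\[
F_j\coloneqq\beta X_1+b\sum_{i<j}X_iX_{i+1},
\]
and let $z_j$ be the MNE for $F_j$.

The function $a_j$ is chosen after the $j$-th query, with the output counted as query $m$. We require that $X_j$ vanish at the first $j$ queries, at $z_0$ and at $z_{j-1}$. We also require that the functions on each side be orthonormal for the reference measure.

For $j\ge2$ we impose one more linear condition. View $\sum_{i<j}a_ia_{i+1}$ as an $n\times n$ array of coefficients. We require that its last summand be orthogonal to the gradient of $\|\cdot\|_p^2$ at the sum of the others.

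There are at most $2m+3\le n/2$ linear conditions. By Lemma \ref{lem:extreme}, we can satisfy them with coefficients bounded by $2$. Each summand $a_ia_{i+1}$ then has $\ell_p$ norm at most $4e$, and \eqref{eq:lp} gives
\[
b\,\Big\|\sum_{i<j}a_ia_{i+1}\Big\|_\infty\le\frac L2 .
\]
So $F_m$ is bilinear with kernel bounded by $L$. At query $t$, all $X_j$ with $j\ge t$ vanish. Hence the answer for $F_m$ involves only $a_1,\dots,a_t$, and the construction is consistent.

\medskip\noindent\emph{Step 2: A recursion for the equilibria.}
Modulo constants, $G_{F_j}(z)$ is the combination of $a_1,\dots,a_j$ with coefficient vector $\beta e_1+A_jX(z)$. Here $A_j$ is a skew-symmetric tridiagonal $j\times j$ matrix with off-diagonal entries $\pm b$.

Lemma \ref{lem:mne} gives $\|z_j-z_0\|\le4\beta/\tau$. It follows that $\|G_{F_j}(z_j)\|_\infty/\tau\le\vartheta\coloneqq6\kappa\beta/\tau$.

Let $w\coloneqq X(z_j)-X(z_{j-1})\in\R^j$. Since $X_j(z_{j-1})=0$, the coefficient vectors of $G_{F_j}(z_j)$ and $G_{F_{j-1}}(z_{j-1})$ differ by $A_jw+s_je_j$, where $s_1=\beta$ and $|s_j|=b\,|X_{j-1}(z_{j-1})|$ for $j\ge2$. Interpolating linearly between the two exponents in \eqref{eq:gibbs} gives
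\[
w=-\tau^{-1}\Sigma\,(A_jw+s_je_j),
\]
where $\Sigma$ is the average covariance matrix of $(a_1,\dots,a_j)$ under the interpolating product measures. Along the interpolation, each component has density in $[e^{-2\vartheta},e^{2\vartheta}]$ with respect to its reference measure. Hence $e^{-2\vartheta}I\preceq\Sigma\preceq e^{2\vartheta}I$, and
\[
X_j(z_j)=-s_j\big[(\tau\Sigma^{-1}+A_j)^{-1}\big]_{jj},\qquad
\big\|(\tau\Sigma^{-1}+A_j)^{-1}-(\tau I+A_j)^{-1}\big\|_{\rm op}\le\frac{6\vartheta}\tau .
\]
The second bound follows from the resolvent identity and the skew-symmetry of $A_j$.

\medskip\noindent\emph{Step 3: Conclusion.}
The determinants $\Delta_j\coloneqq\det(\tau I+A_j)$ satisfy $\Delta_0=1$, $\Delta_1=\tau$ and $\Delta_j=\tau\Delta_{j-1}+b^2\Delta_{j-2}$. Therefore $\Delta_j\le(\tau+b)^j$, and
\[
\big[(\tau I+A_j)^{-1}\big]_{jj}=\frac{\Delta_{j-1}}{\Delta_j}\ge\frac1{\tau+b^2/\tau}.
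\]
Relative to this entry, the error in Step 2 is at most $6\vartheta(1+b^2/\tau^2)\le12\kappa^2\vartheta=1/(2m)$. Multiplying over $j$ gives
\[
|X_m(z_m)|\ge\frac{\beta b^{m-1}}{2\Delta_m}\ge\frac\beta{2b}\Big(1+\frac\tau b\Big)^{-m}.
\]
Since $X_m(\hat z)=0$ and $\|a_m\|_\infty\le2$, we have $\|\hat z-z_m\|\ge|X_m(z_m)|/2$. Substituting the values of $b$ and $\beta$ completes the proof.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:fr}}
The upper bound in Theorem \ref{thm:main} is Theorem \ref{thm:upper}(ii). For the lower bound, let $N\coloneqq\max\{N_\omega(\eps),2\}$. Since $\Theta_\omega(\eps)\le3\kappa\ell$, we may assume $N\le\kappa\ell$. Theorem \ref{thm:bilinear} gives
\[
\ell\le C\log(\kappa\ell)+CN\log\Big(1+\frac{C\sqrt{N\log N}}\kappa\Big).
\]
For $C_0$ large, the first term on the right is at most $\ell/2$. Bounding the last logarithm in two ways, we get
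\[
\ell\le CN\log(\kappa\ell)\qquad\text{and}\qquad\kappa\ell\le CN^{3/2}\sqrt{\log(\kappa\ell)} .
\]
Theorem \ref{thm:lower} gives $\kappa I_\omega(\eps)\le C(N\log^5\kappa+\ell\log^4\kappa+\kappa\log\kappa)$. Together these yield $\Theta_\omega(\eps)\le C(N_\omega(\eps)+\kappa)\log^5(\kappa\ell)$, as claimed.

For the corollary, $I_\omega(\eps)=\ell\ge C_0\log\kappa$. When $C_0$ and $\kappa_0$ are large, the two negative terms in Theorem \ref{thm:lower} are absorbed by the main term. The upper bound follows from Theorem \ref{thm:upper}(i) and Pinsker's inequality.\qed

\section{Notation and definitions}

\begin{definition}\label{def:flat}
A \emph{flat derivative} of $F$ with respect to $\nu$ is a bounded function $\frac{\delta F}{\delta\nu}(\nu,\mu,x)$ that is jointly continuous, with the weak topology on measures, and satisfies
\[
F(\nu',\mu)-F(\nu,\mu)=\int_0^1\int_\X\frac{\delta F}{\delta\nu}\big(\nu+t(\nu'-\nu),\mu,x\big)\,(\nu'-\nu)(\mathrm dx)\,\mathrm dt
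\]
for all $\nu,\nu',\mu$. The derivative with respect to $\mu$ is defined in the same way. Second order flat derivatives are flat derivatives of first order ones.
\end{definition}

\citet{lms} centre their flat derivatives, whereas we allow any version. Centring changes the bound in Assumption \ref{a:bdd} by a factor of at most $6$.

\begin{definition}\label{def:cells}
\emph{Cell functions} for $\pi$ are smooth functions $\chi_1,\dots,\chi_n$ with values in $[0,1]$, with disjoint supports, and with $\pi(\chi_l=1)\ge1/(2n)$ for every $l$. Cell functions $\chi'_l$ for $\rho$ are defined in the same way.
\end{definition}

Cell functions exist for every $n$. Since $\pi$ is absolutely continuous, the quantiles of the first coordinate cut $\R^d$ into $n$ open slabs of mass $1/n$. We take $\chi_l$ supported in the $l$-th slab and equal to $1$ on a closed subslab carrying at least half of its mass.

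\end{document}
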